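# An entropic lower bound on the ramp of many-body correlation functions within ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the late-time ramp of infinite-temperature correlation functions for $L\to\infty$ constituents with extensive entropy. We assume that the Eigenstate Thermalisation Hypothesis (ETH) holds exactly throughout the spectrum, with a smooth entropy, a smooth and exponentially decaying spectral function, and a constant microcanonical average. For arbitrary level statistics, the connected part of the correlator, averaged over times of order $e^{\sigma L}$ below the Heisenberg scale, is at least a fixed fraction of its plateau. The bound is sharp, including its first correction. For orthogonal and unitary random matrix statistics, the same leading value is reached without time averaging. The ramp is then a function of $(\log t)/L$, exponentially larger than the ramp of the spectral form factor, and the symmetry class enters only at relative order $1/L$. If the squared matrix elements are also weakly correlated, one sample at one time reproduces it with relative error $O(L^{-1/2})$. Under a stronger decay condition, we characterise the energy filters that restore the exponent of a linear ramp. Finally, without assuming ETH, we show that the mean plateau of the XY spin glass at total magnetisation $2$ is at least $L^{-5}$.

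## 1 Introduction

The rigidity of chaotic spectra is usually read off the Spectral Form Factor (SFF). Random Matrix Theory (RMT) predicts that its connected part $\mathrm{SFF}_{\rm c}(t)$ rises linearly and saturates at the Heisenberg time [1,2]. In a many-body system, this *ramp* starts exponentially far below the final *plateau*.

The ETH [3] supplies the matrix elements needed to transfer this prediction to observables. Bouverot-Dupuis, Pappalardi, Kurchan, Polkovnikov and Foini [4] considered observables with an energy-independent average and split a suitably shifted correlator as $\overline\Gamma=\Gamma_{\rm d}+\Gamma_{\rm c}$. For rotationally invariant matrices, they showed that $\Gamma_{\rm c}$ is proportional to $\mathrm{SFF}_{\rm c}$. For many-body systems, they argued by a saddle-point evaluation that

$$\Gamma_{\rm c}(t)\sim f^2_{e_0}(0)\,\mathrm{SFF}_{\rm c}(t),\tag{1}$$

where $f$ is the ETH function and $e_0$ the energy density at infinite temperature. They also found that the correlator is not self-averaging along the ramp.

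Here we ask how far these conclusions extend to large systems, taking the ETH assumptions of [4] as exact. We prove that *no choice of level statistics* produces an exponentially deep ramp.

The mechanism is simple. An energy shell of unit width contains $\rho(E)$ of the $\mathcal N$ states and has a plateau of order $1/\rho(E)$. Each shell therefore contributes of order $1/\mathcal N$, and no saddle point selects $e_0$. At time $e^{\sigma L}$, all shells of entropy density below $\sigma$ have already saturated. For a parabolic entropy, a constant $f_e(0)$ and RMT statistics, our results give

$$\frac{\overline\Gamma(t)}{\overline\Gamma(\infty)}= 1-\sqrt{1-\frac{\log t}{\log\mathcal N}}+o(1).\tag{2}$$

At $t=\sqrt{\mathcal N}$ this is about $0.29$, whereas (1) predicts an exponentially small ratio.

The ramp at fixed energy, with its factor $1/\rho(E)$, is known from the work of Saad, Shenker and Stanford [5, Sec. 4.1] and Saad [6]. Stanford and Yang recently studied corrections to it [7]. Closest to our setting, Altland et al. [8, Sec. 2.5] integrated over the SYK spectrum at infinite temperature and noted that the result differs from the usual linear ramp. On the other hand, a constant plus a multiple of the SFF describes SYK data at accessible sizes [9].

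Lemma 2 below is a rigorous form of the known fixed-energy formula. Our contributions are the sharp bound for arbitrary spectra, the large-$L$ law with its correction, self-averaging at a single time, and the criterion for filters. We do not prove ETH for any microscopic Hamiltonian.

Section 2 treats arbitrary level statistics and Section 3 treats RMT statistics. Section 4 gives an unconditional bound for one of the spin glasses simulated in [4].

## 2 Arbitrary level statistics

### 2.1 Two-time correlations within ETH

We make two assumptions throughout Sections 2 and 3.

**(A1) Density of states.** The entropy density $s$ is smooth on the closed interval $[e_-,e_+]$, with $s''<0$ and $s(e_\pm)=0$. Put $s_*=\max s$ and $b=\max|s'|$. The levels $E_i$ form a point process on $I=[E_-,E_+]$, where $E_\pm=Le_\pm$, with mean density

$$\rho(E)=e^{Ls(E/L)},\qquad \mathcal N=\int_I\rho(E)\,dE .$$

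The total number of levels has second moment $O(\mathcal N^2)$. This is automatic when that number is fixed.

**(A2) Matrix elements.** Conditionally on the levels, the Hermitian matrix $A$ satisfies

$$\overline{|A_{ij}|^2}=(1+\theta\delta_{ij})\,v(E_i,E_j),\qquad v(E,E')=\frac{F\big(\frac{E+E'}{2L},E'-E\big)}{\rho\big(\frac{E+E'}2\big)},$$

with $\theta=1$ in the orthogonal class and $\theta=0$ in the unitary class. The function $F(e,\omega)=f_e^2(\omega)$ is smooth, independent of $L$ and even in $\omega$, and $F_0(e):=F(e,0)>0$. It and each of its derivatives are $O(e^{-a|\omega|})$, for some $a>b/2$.

Assumption (A2) is the ansatz of [4], including its factorisation of level and eigenvector averages, with the constant microcanonical average set to zero. The smoothness conditions exclude singular spectral edges and hydrodynamic singularities at $\omega=0$.

The correlator and its shifted version are

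$$C(t)=\frac1{\mathcal N}\sum_{i,j}|A_{ij}|^2\cos\big((E_i-E_j)t\big),\qquad \Gamma(t)=C(t)-\frac\theta{\mathcal N}\int_IF_0(E/L)\,dE .$$

As in [4], we set $\Gamma_{\rm c}=\overline\Gamma-\Gamma_{\rm d}$, where

$$\Gamma_{\rm d}(t)=\frac1{\mathcal N}\iint_{I^2}\rho(E)\rho(E')\,v(E,E')\cos\big((E-E')t\big)\,dE\,dE'.$$

Writing $\nu=\sum_i\delta_{E_i}$ and $\tilde\nu=\nu-\rho\,dE$, we have

$$\mathcal N\Gamma_{\rm c}(t)=\overline{\iint v(E,E')\cos\big((E-E')t\big)\,\tilde\nu(dE)\,\tilde\nu(dE')}.\tag{3}$$

Our results involve the function

$$W(\sigma)=\int_{\{s(e)\le\sigma\}}F_0(e)\,de .\tag{4}$$

It is positive and continuously differentiable on $(0,s_*)$, with $W'>0$. For a nondegenerate spectrum, the plateau of $\overline\Gamma$ is $LW(s_*)/\mathcal N$. All limits are taken as $L\to\infty$, uniformly for $\sigma$ in compact subsets of $(0,s_*)$.

**Lemma 1.** Let $K$ be a bounded measurable function with $K(\tau)=O(\tau)$ as $\tau\to0$ and $K(\tau)=1+O(1/\tau)$ as $\tau\to\infty$. Define

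$$\kappa[K]=\lim_{X\to\infty}\Big(\int_0^XK(\tau)\frac{d\tau}\tau-\log X\Big).$$

Then, for $t=e^{\sigma L}$,

$$\int_IF_0(E/L)\,K\Big(\frac t{2\pi\rho(E)}\Big)dE=LW(\sigma)+\big(\kappa[K]-\log2\pi\big)W'(\sigma)+o(1).$$

*Proof.* The left side minus $LW(\sigma)$ equals

$$L\int_0^{s_*}\Big[K\big(e^{L(\sigma-y)}/2\pi\big)-\mathbf 1_{y<\sigma}\Big]dW(y).$$

For a small fixed $\delta>0$, the region $|y-\sigma|>\delta$ contributes $O(Le^{-\delta L})$. In the remaining region, substitute $\tau=e^{L(\sigma-y)}/2\pi$. By dominated convergence, the integral tends to

$$W'(\sigma)\int_0^\infty\big[K(\tau)-\mathbf 1_{2\pi\tau>1}\big]\frac{d\tau}\tau=W'(\sigma)\big(\kappa[K]-\log2\pi\big).\qquad\square$$

### 2.2 Lower bound on the ramp

For a general spectrum, $\Gamma_{\rm c}$ may oscillate. We therefore use the Lorentzian time average

$$[\Gamma_{\rm c}]_T=\int_{\mathbb R}\frac{T}{\pi(t^2+T^2)}\,\Gamma_{\rm c}(t)\,dt .$$

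Let $\Phi(E)=\int_{E_-}^E\rho$ be the unfolding map. The *picket fence* is the spectrum whose unfolded levels $\Phi(E_i)$ are the points of $(\mathbb Z+U)\cap[0,\mathcal N]$, with $U$ uniform on $[0,1]$. It satisfies (A1). We write $\gamma$ for Euler's constant.

**Theorem 1.** Assume (A1) and (A2), and let $T=e^{\sigma L}$ with $0<\sigma<s_*$. Whatever the correlations between levels,

$$\mathcal N[\Gamma_{\rm c}]_T\ \ge\ LW(\sigma)+(\gamma-\log2\pi)\,W'(\sigma)-o(1).\tag{5}$$

The picket fence attains equality up to $o(1)$.

The level statistics may vary with energy and may even be tuned to $T$. A ramp of size $\mathcal N^{-1}\min(1,|t|/\mathcal N)$ would make the left side of (5) exponentially small.

*Proof.* We express the average as an integral of number variances against an essentially positive measure. This is a variant of Pólya's representation of convex kernels as mixtures of triangles.

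*Step 1: decomposition into intervals.* The Lorentzian average replaces the kernel in (3) by

$$k(E,E')=v(E,E')\,e^{-T|E-E'|}.$$

For $E\le E'$, the fundamental theorem of calculus gives

$$\begin{aligned}k(E,E')={}&-\int_{E_-}^E\!dx\int_{E'}^{E_+}\!dy\;\partial_1\partial_2k(x,y)+\int_{E_-}^E\partial_1k(x,E_+)\,dx\\&-\int_{E'}^{E_+}\partial_2k(E_-,y)\,dy+k(E_-,E_+).\end{aligned}$$

Thus $k(E,E')=\int\mathbf 1_{[x,y]}(E)\,\mathbf 1_{[x,y]}(E')\,m(dx,dy)$ for a finite signed measure $m$ on subintervals of $I$. It consists of an area density, two boundary densities and one atom. By Fubini's theorem,

$$\mathcal N[\Gamma_{\rm c}]_T=\int\operatorname{Var}\big(\nu[x,y]\big)\,m(dx,dy).\tag{6}$$

*Step 2: positivity.* With $\omega=y-x>0$, the three densities are

$$-\partial_1\partial_2k=\big(T^2v+T(\partial_1v-\partial_2v)-\partial_1\partial_2v\big)e^{-T\omega},$$

$$\partial_1k=(Tv+\partial_1v)e^{-T\omega},\qquad-\partial_2k=(Tv-\partial_2v)e^{-T\omega}.$$

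For $\omega\le T^{-1/2}$ we have

$$v(x,y)=\frac{F_0(x/L)}{\rho(x)}\big(1+O(T^{-1/2})\big),$$

and the first two derivatives of $v$ are $O(1/\rho(x))$. Since $\min F_0>0$, the measure $m$ is positive in this region for large $L$.

Outside this region, $m$ has total variation $O(L^2T^2e^{-\sqrt T})$. Every variance in (6) is $O(\mathcal N^2)=e^{O(L)}$, so this part contributes $o(1)$.

*Step 3: integrality.* An integer-valued variable $n$ of mean $\mu$ satisfies $(n-\lfloor\mu\rfloor)(n-\lfloor\mu\rfloor-1)\ge0$. Averaging gives Yamada's inequality [10]:

$$\operatorname{Var}n\ge q(\mu):=\{\mu\}(1-\{\mu\}),$$

where $\{\mu\}$ is the fractional part. Hence

$$\mathcal N[\Gamma_{\rm c}]_T\ge\int_{y-x\le T^{-1/2}}q\Big(\int_x^y\rho\Big)\,m(dx,dy)-o(1).\tag{7}$$

For the picket fence, every count equals $\lfloor\mu\rfloor$ or $\lfloor\mu\rfloor+1$. It therefore saturates Yamada's inequality on all intervals simultaneously, and (7) becomes an equality up to $o(1)$.

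*Step 4: evaluation.* The function $q$ is 1-Lipschitz and satisfies $q(\mu)\le\mu$. Also $\int_x^{x+\omega}\rho=\rho(x)(\omega+O(\omega^2))$ for $\omega\le1$. These facts give the following estimates in (7).

- The boundary densities contribute $O\big(\int_0^\infty T\omega e^{-T\omega}d\omega\big)=O(1/T)$.
- Replacing the area density by $T^2F_0(x/L)e^{-T\omega}/\rho(x)$ costs $O(LT^{-1/2})$.
- Replacing the argument of $q$ by $\rho(x)\omega$ costs $O(L/T)$.
- Extending the $\omega$ integral from $[0,\min(T^{-1/2},E_+-x)]$ to $[0,\infty)$ costs $O(1/T)$.

With $z=T/\rho(x)$, what remains is the integral over $x\in I$ of $F_0(x/L)$ times

$$z^2\int_0^\infty e^{-z\ell}q(\ell)\,d\ell=1-\frac2z+2\sum_{n\ge1}e^{-nz}=\coth\frac z2-\frac2z .$$

Here we used $q(0)=0$, $q'(0^+)=1$ and $q''=-2+2\sum_{n\ge1}\delta_n$ on $(0,\infty)$. Lemma 1 now applies with

$$K_*(\tau)=\coth\pi\tau-\frac1{\pi\tau}=\frac{2\tau}\pi\sum_{n\ge1}\frac1{\tau^2+n^2}.$$

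To find its constant, put $\chi(u)=\frac2\pi\arctan(1/u)-\mathbf 1_{u\le1}$. Then

$$\int_0^XK_*(\tau)\frac{d\tau}\tau=\sum_{n\le X}\frac1n+\sum_{n\ge1}\frac{\chi(n/X)}n .$$

The last sum is a Riemann sum for $\int_0^\infty\chi(u)\,du/u$, whose integrand is piecewise continuous, bounded and $O(u^{-2})$. The integral vanishes because $\chi(1/u)=-\chi(u)$ for $u\neq1$. Thus $\kappa[K_*]=\gamma$, which proves (5). $\square$

## 3 Random matrix level statistics

We now show that RMT spectra attain the leading term of (5) at individual times, and in individual samples.

### 3.1 Two-time correlations and the SFF

Following [4], we impose RMT correlations on the unfolded levels.

**(A3) Level correlations.** The points $\Phi(E_i)$ are the restriction to $[0,\mathcal N]$ of the unit-density bulk (sine) process of the Gaussian orthogonal or unitary ensemble (GOE or GUE).

We use the following standard formulas [1]. Let $S(r)=\sin(\pi r)/\pi r$. The pair correlation is $1-Y(r)$, where $Y$ is even and, for $r>0$,

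$$Y_{\rm GUE}(r)=S(r)^2,\qquad Y_{\rm GOE}(r)=S(r)^2+S'(r)\int_r^\infty S .$$

Both functions are $O((1+r^2)^{-1})$, have bounded variation and integrate to $1$. The form factors $K(\tau)=1-\int Y(r)\cos(2\pi\tau r)\,dr$ are

$$K_{\rm GUE}(\tau)=\min(\tau,1),\qquad K_{\rm GOE}(\tau)=\begin{cases}2\tau-\tau\log(1+2\tau),&\tau\le1,\\[2pt]2-\tau\log\frac{2\tau+1}{2\tau-1},&\tau\ge1.\end{cases}$$

Both are comparable to $\min(\tau,1)$. Direct integration gives

$$\kappa_{\rm GUE}=1,\qquad\kappa_{\rm GOE}=2-\log2 .\tag{8}$$

**Theorem 2.** Assume (A1)–(A3), and let $t=e^{\sigma L}$ with $0<\sigma<s_*$. Then $\mathcal N\Gamma_{\rm d}(t)=o(1)$ and

$$\mathcal N\,\overline\Gamma(t)=LW(\sigma)+(\kappa-\log2\pi)\,W'(\sigma)+o(1),\tag{9}$$

with $\kappa$ given by (8). For the same spectrum,

$$\mathrm{SFF}_{\rm c}(t):=\frac1{\mathcal N^2}\operatorname{Var}\Big(\sum_je^{iE_jt}\Big)=O\Big(\frac{Lt}{\mathcal N^2}\Big).\tag{10}$$

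The two sides of (1) therefore differ by a factor at least of order $\mathcal N/t$. To the accuracy of (9), changing from the GUE to the GOE only multiplies time by $e/2$.

The excess over the optimal bound (5) has a known meaning. The numbers $\kappa-\gamma$ equal the renormalised logarithmic energies of the sine processes computed by Borodin and Serfaty [11]. The extremality of the picket fence thus parallels the theorem of Sandier and Serfaty that the lattice minimises this energy [12]. Neither result is used in our proofs.

We first resolve the correlator in energy. Let $D(E)$ be the distance from $E$ to the nearer end of $I$, and put $\eta=a-b/2>0$ and $\tau_E=t/2\pi\rho(E)$.

**Lemma 2.** Under the assumptions of Theorem 2, there is a function $g_t$ such that, for every bounded measurable $w$,

$$\overline{\sum_{i,j}w(E_i)\,v(E_i,E_j)\cos\big((E_i-E_j)t\big)}=\int_Iw(E)\,g_t(E)\,dE .$$

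Uniformly in $E\in I$,

$$g_t(E)=F_0(E/L)\,K(\tau_E)+O\Big(t^{-1/4}\min(1,\tau_E)+t^{-1}e^{-\eta D(E)}\Big).\tag{11}$$

*Proof.* Fix $E$ and abbreviate $\rho=\rho(E)$ and $F_0=F_0(E/L)$. For $E+\omega\in I$, define

$$h(\omega)=\rho\,v(E,E+\omega),\quad G(\omega)=\rho(E+\omega)\,v(E,E+\omega),\quad r(\omega)=\Phi(E+\omega)-\Phi(E).$$

The logarithm of the density has slope at most $b$ in absolute value, and bounded higher derivatives. Hence $1\le\rho\le e^{bD(E)}$, and (A2) gives

$$|h^{(j)}(\omega)|+|G^{(j)}(\omega)|=O_j(e^{-\eta|\omega|}),\qquad j\ge0 .\tag{12}$$

Separating the terms $i=j$ and inserting the pair correlation, we obtain $g_t=F_0+\rho\,d_t-J_t$, where

$$d_t(E)=\int G(\omega)\cos(t\omega)\,d\omega,$$

$$J_t(E)=\rho\int G(\omega)\,Y(r(\omega))\cos(t\omega)\,d\omega=\int h(\omega(r))\,Y(r)\cos(t\omega(r))\,dr .$$

*The disconnected term.* Integrate by parts $p$ times. We have $\rho\,G(\omega)=\rho(E+\omega)h(\omega)$, and the density equals $1$ at both ends of $I$. By (12),

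$$|\rho\,d_t(E)|=O_p\big(t^{-1}e^{-\eta D(E)}+\rho\,t^{-p}\big).\tag{13}$$

Since $\rho\le t^{s_*/\sigma}$, a large fixed $p$ makes the last term $O(1/\rho t)$. This fits within the error in (11).

*The term $J_t$ when $\rho\le t^{3/4}$.* The map $r(\omega)$ is monotone, so $G(\omega)Y(r(\omega))$ has uniformly bounded supremum and variation. One integration by parts gives $J_t=O(\rho/t)=O(t^{-1/4})$. Also $1-K(\tau_E)=O(t^{-1/4})$ and $\tau_E\ge1$ for large $L$. This proves (11) in this range.

*The term $J_t$ when $\rho>t^{3/4}$.* Now $D(E)\ge1$ for large $L$. For $|r|\le e^{-b}\rho$, put $u=r/\rho$. Then $|\omega(r)|\le1$ and $\omega(r)=u+O(u^2)$. Since $h(0)=F_0$,

$$\big|h(\omega(r))\cos(t\omega(r))-F_0\cos(tu)\big|=O\big(\min(1,|u|+tu^2)\big).$$

The integral of this error against $|Y(r)|$ is $O((\log\rho+\sqrt t)/\rho)=O(\sqrt t/\rho)$. The region $|r|>e^{-b}\rho$ has $|Y|$-mass $O(1/\rho)$, and $h$ is bounded. Therefore

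$$J_t=F_0\big(1-K(\tau_E)\big)+O(\sqrt t/\rho).$$

In this range $\sqrt t/\rho=O(t^{-1/4}\min(1,\tau_E))$, which completes the proof. $\square$

*Proof of Theorem 2.* Integrating (13) over $I$ gives $\mathcal N\Gamma_{\rm d}(t)=O(L/t)$. Lemma 2 with $w=1$, followed by Lemma 1, gives (9).

For (10), use unfolded coordinates $x,y\in[0,\mathcal N]$ and put $\omega=\Phi^{-1}(y)-\Phi^{-1}(x)$. Since $\int Y=1$ and $Y=O((1+r^2)^{-1})$,

$$\mathcal N^2\,\mathrm{SFF}_{\rm c}(t)=O(\log\mathcal N)+\iint Y(y-x)\,(1-\cos t\omega)\,dx\,dy .$$

Let $r=y-x$ and $\rho=\rho(\Phi^{-1}(x))$. We have $|\omega|=O(|r|/\rho)$ when $|r|\le e^{-b}\rho$, so $1-\cos t\omega=O(\min(1,t^2r^2/\rho^2))$ for all $r$. The $y$ integral is thus $O(t/\rho)$. Finally, $\int dx/\rho=|I|=O(L)$. $\square$

Formula (11) locates the difficulty with (1). The frequency integral cancels the factor $\rho(E)$ on which the saddle-point evaluation relies.

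### 3.2 Self-averaging

Fluctuations require information beyond the second moments in (A2).

**(A4) Weak correlations.** Conditionally on the levels, for all real $c_{ij}$,

$$\operatorname{Var}\Big(\sum_{i,j}c_{ij}|A_{ij}|^2\Big)\le C_0\sum_{i,j}c_{ij}^2\,v(E_i,E_j)^2,$$

with $C_0$ independent of $L$ and of the levels.

This holds when the entries with $i\le j$ are independent with bounded kurtosis. In particular, centred Gaussian entries on the spectrum (A3) give an explicit ensemble satisfying all four assumptions.

**Theorem 3.** Assume (A1)–(A4), and let $t=e^{\sigma L}$ with $0<\sigma<s_*$. Then

$$\frac{\operatorname{Var}\Gamma(t)}{\overline\Gamma(t)^2}=O(1/L).$$

In particular, $\mathcal N\Gamma(t)/L\to W(\sigma)$ in mean square, with no time or ensemble average.

*Proof.* By (9), it suffices to show that $\operatorname{Var}(\mathcal N\Gamma(t))=O(L)$. Equation (12) gives

$$\iint\rho(E)\rho(E')\,v(E,E')^2\,dE\,dE'=O(L),\qquad\sup_{E'}v(E,E')=O(1/\rho(E)).\tag{14}$$

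*Fluctuations of the matrix elements.* By (A4), the mean conditional variance is at most $C_0\overline{\sum_{i,j}v(E_i,E_j)^2}$. This is $O(L)$ by (14), because the pair correlation is bounded.

*Fluctuations of the levels.* Work in unfolded coordinates, where $\tilde\nu=\nu-dx$. Let $\varphi(x,y)$ be the symmetric kernel $v\cos(t\omega)$, extended by zero outside $[0,\mathcal N]^2$. Up to a constant, the conditional mean of $\mathcal N\Gamma(t)$ is

$$2\int d_t\,d\tilde\nu+\iint\varphi\,d\tilde\nu\,d\tilde\nu .\tag{15}$$

Let $c_n$ be the $n$-th cumulant measure of the sine process, written in coordinates relative to its first point. We claim that its total variation $\|c_n\|$ is finite for $n\le4$. This property is called Brillinger mixing; see [13] for determinantal processes.

Indeed, $c_n$ is a finite signed sum of cluster functions of orders $j\le n$, placed on diagonals. For $j\ge2$, the cluster function of order $j$ is a finite linear combination of cyclic products of $j$ factors. Each factor is $S(r)$, $S'(r)$ or $\int_0^rS-\frac12\operatorname{sgn}r$, evaluated at the difference of successive points [1]. These factors are $O(1/(1+|r|))$, so they belong to $L^{j/(j-1)}$. Young's convolution inequality shows that each cyclic product is integrable in the relative coordinates, which proves the claim.

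The first term of (15) has variance at most $4\|c_2\|\int\rho\,d_t^2\,dE$, which is $o(1)$ by (13). By the moment–cumulant formula, the second has variance

$$\begin{aligned}&2\int\varphi(x,y)\,\varphi(x+u,y+u')\,c_2(du)\,c_2(du')\,dx\,dy\\&\quad+\int\varphi(x,x+u_1)\,\varphi(x+u_2,x+u_3)\,c_4(du_1,du_2,du_3)\,dx .\end{aligned}$$

The Cauchy–Schwarz inequality bounds this by

$$2\|c_2\|^2\iint\varphi^2\,dx\,dy+\|c_4\|\int\sup_y\varphi(x,y)^2\,dx ,$$

which is $O(L)$ by (14). The law of total variance concludes the proof. $\square$

For the GOE and GUE Hamiltonians of [4], noise of order $1/\mathcal N$ competes with a signal of order $t/\mathcal N^2$. With an extensive entropy, the noise is $O(\sqrt L/\mathcal N)$ and the signal is of order $L/\mathcal N$. Their ratio improves slowly, so the effect need not be visible at the sizes $L\le14$ simulated there.

### 3.3 Finite temperature and energy filters

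A deep ramp can be recovered by suppressing the shells of low entropy. Consider a stationary state proportional to $w(H)$, where

$$w(E)=e^{-Lu(E/L)},\qquad u\ \text{continuous},\qquad\min u=0 .$$

Insert $w(E_i)$ in the sum defining $C(t)$, and $w(E)$ in the shift defining $\Gamma(t)$. The averaged shifted correlator, divided by its plateau, is then

$$R_w(t)=\frac{\int_Iw(E)\,g_t(E)\,dE}{\int_Iw(E)\,F_0(E/L)\,dE}.$$

**Theorem 4.** Assume (A1)–(A3), with $a\ge3b/2$. For $0<\sigma<s_*$,

$$\lim_{L\to\infty}\frac1L\log R_w(e^{\sigma L})=-\min_e\big[u(e)+(s(e)-\sigma)_+\big].\tag{16}$$

Suppose that $u(e_1)=0$ at an interior point $e_1$. The limit takes the linear-ramp value $\sigma-s(e_1)$ for every $\sigma\in(0,s(e_1))$ if and only if

$$u(e)\ge s(e_1)-s(e)\quad\text{for all }e.\tag{17}$$

*Proof.* Now $\eta\ge b$, so $e^{-\eta D(E)}\le1/\rho(E)$. By (11), $g_t(E)$ is uniformly comparable to $\min(1,\tau_E)$. Laplace's principle gives (16).

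Take $\sigma<s(e_1)$. The bracket in (16) equals $s(e_1)-\sigma$ at $e_1$. If (17) holds, the bracket is everywhere at least $u+s-\sigma\ge s(e_1)-\sigma$.

If (17) fails, by continuity it fails at an interior point $e$. Choose $\sigma=s(e)$, which lies in $(0,s(e_1))$ because $u\ge0$. The bracket at $e$ is then $u(e)<s(e_1)-\sigma$. $\square$

Condition (17) says that the filter must fall at least as fast as the density of states. For $w\propto\rho^\alpha$ with $\alpha\ge0$, we obtain

$$R_w(t)=(t/\mathcal N)^{\min(\alpha,1)+o(1)}.$$

For any Gibbs state, $u$ vanishes at a spectral edge, so the limit (16) is zero. Changing the temperature does not restore an exponentially deep ramp.

## 4 Spin glass Hamiltonian

The diagonal part of (A2) is itself restrictive. Consider the XY spin glass simulated in [4],

$$H=\sum_{i<j}J_{ij}h_{ij},\qquad h_{ij}=X_iX_j+Y_iY_j,$$

where $X_i,Y_i,Z_i$ are Pauli matrices and the $J_{ij}$ are independent centred Gaussians of equal variance. We work in the sector $\sum_iZ_i=2$, with normalised trace $\langle\cdot\rangle$.

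The disorder-averaged magnetisation of a site is $2/L$ at every temperature. In a given sample, however, it overlaps with $H^2$. Overlaps with powers of the Hamiltonian are a known source of polynomial plateaus [14,15].

**Proposition 5.** Let $B=Z_1-2/L$, and let $C_\infty$ be the infinite-time average of $\langle B(t)B\rangle$. For every even $L\ge4$,

$$\overline{C_\infty}\ge L^{-5}.$$

*Proof.* Rescaling $H$ leaves $C_\infty$ unchanged, so take couplings of unit variance. Since $h_{ij}^2=2(1-Z_iZ_j)$, the operator $\sum_{i<j}h_{ij}^2$ equals the scalar $n=L^2-4$ in our sector.

Put $Q=H^2-n$. Wick's theorem and the inequality $|\langle hh'hh'\rangle|\le\langle h^2h'^2\rangle$ give $\overline{\langle H^4\rangle}\le3n^2$. Hence $\overline{\langle Q^2\rangle}\le2n^2$.

The plateau is the squared norm of the projection of $B$ onto the operators commuting with $H$. With $\xi=\langle BQ\rangle$, this gives Mazur's bound $C_\infty\ge\xi^2/\langle Q^2\rangle$ [14].

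Products of two different $h_{ij}$ have zero diagonal in the $Z$ basis, and $\langle B\rangle=0$. Therefore

$$\xi=-2\sum_{i<j}c_{ij}J_{ij}^2,\qquad c_{ij}=\langle BZ_iZ_j\rangle .$$

The sum $\sum_{i<j}Z_iZ_j$ is scalar in the sector, so $\sum_{i<j}c_{ij}=0$ and $\xi$ is centred. Moreover $\langle Z_1Z_j\rangle=\frac{4-L}{L(L-1)}\le0$ for $j\ne1$, so

$$c_{1j}=\frac2L\big(1-\langle Z_1Z_j\rangle\big)\ge\frac2L,\qquad\overline{\xi^2}=8\sum_{i<j}c_{ij}^2\ge\frac{32(L-1)}{L^2}.$$

The independent variables $J_{ij}^2-1$ have kurtosis $15$, which implies $\overline{\xi^4}\le15\big(\overline{\xi^2}\big)^2$. Hölder's inequality then gives $\big(\overline{|\xi|}\big)^2\ge\overline{\xi^2}/15$. By the Cauchy–Schwarz inequality,

$$\overline{C_\infty}\ge\frac{\big(\overline{|\xi|}\big)^2}{\overline{\langle Q^2\rangle}}\ge\frac{16(L-1)}{15L^2(L^2-4)^2}\ge L^{-5}.$$

The last step is equivalent to $L^2\big((L-8)^2+56\big)\ge240$. $\square$

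At $L=14$ this bound is far below $1/\mathcal N$, so it does not conflict with the simulations. It does show that the mean plateau of this model cannot remain exponentially small.

Subtracting each sample's own plateau removes this obstruction, since for a nondegenerate spectrum $C(t)-C_\infty$ involves only off-diagonal elements. If (A1), (A3) and the off-diagonal part of (A2) hold, Theorem 2 gives

$$\overline{C_\infty-C(e^{\sigma L})}=\frac L{\mathcal N}\Big(\int_{\{s(e)>\sigma\}}F_0(e)\,de+O(1/L)\Big),$$

whatever the diagonal elements are. For $\sigma$ close to $s_*$, the leading term involves only high-temperature states.

## 5 Summary and Conclusions

We have determined how far the analogy between correlation functions and the SFF extends when the entropy is extensive.

- Under (A1) and (A2), the time-averaged ramp at $T=e^{\sigma L}$ is asymptotically at least a fraction $W(\sigma)/W(s_*)$ of the plateau $LW(s_*)/\mathcal N$. This holds for all level statistics, and the picket fence is optimal through the first correction.
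- With GOE or GUE statistics, the same fraction is reached at individual times, and the symmetry class only rescales time to this order. With (A4), the ramp is self-averaging.
- With these statistics and sufficient decay of $F$, a filter restores the linear exponent exactly when it falls at least as fast as the density of states.
- The XY spin glass at total magnetisation $2$ has a mean plateau of at least $L^{-5}$, with no ETH assumption.

Two extensions remain open. One is to allow the singular low-frequency behaviour of $F$ caused by transport. The other is to include correlations between levels and matrix elements, such as those proposed in [7], and to determine whether they can change the constant in (5).
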